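# The Exact Trade-off Between Procrustean Swap Regret and External Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procrustean swap regret compares a learner playing in the Euclidean unit ball with the best orthogonal transformation of its own actions. Dann, Mansour, Mohri, Schneider and Sivan (2023) introduced it as an application of pseudonorm approachability. For losses of norm at most one in $\mathbb R^n$, their framework bounds both this regret and external regret by $O(\sqrt{nT})$. We determine how far these guarantees can be improved. For every $n\ge4$ and every budget $R$ between $C_0\sqrt T$ and $c_0T$, the least Procrustean swap regret compatible with external regret $R$ is

$$\Theta\left(\min\left\{\frac{T}{\log^2T},\ \ \frac{\sqrt{nT\log\log n}}{\log n},\ \ \frac{nT}{R}\log\Big(2+\frac{R^2}{nT}\Big)\right\}\right).$$

One family of oblivious adversaries gives the lower bound in all three regimes, and a deterministic polynomial-time learner attains it. The same arguments settle linear swap regret on the ball. At long horizons its minimax rate is $\Theta(\sqrt{nT\log\log n}/\log n)$, which is below $\sqrt{nT}$ by an unbounded factor. For losses in $[-1,1]^n$, all rates scale by $\sqrt n$.

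## 1 Introduction

The approachability theorem of Blackwell (1956) turns regret minimization into a geometric problem with one coordinate per benchmark. Dann et al. (2023) showed that, for bilinear payoffs, the number of benchmarks need not matter. They reduce the problem to online linear optimization (OLO) over the convex hull of the benchmarks' coefficient vectors. Their example with infinitely many benchmarks is *Procrustean swap regret*: the learner plays $p_1,\dots,p_T$ in the unit ball and competes with $Qp_1,\dots,Qp_T$ for every orthogonal matrix $Q$.

Taken alone, this problem has a degenerate solution. Orthogonal maps fix the origin, so a learner who never leaves the origin has zero Procrustean swap regret. The framework of Dann et al. achieves more than that. After the constant benchmarks are added, it bounds Procrustean and external regret simultaneously by $O(\sqrt{nT})$, for losses in the unit ball.

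The meaningful question is therefore how little Procrustean swap regret a learner can have, given a bound on its external regret. We answer it up to universal constants.

### 1.1 Main results

- We determine the whole trade-off, as displayed in the abstract (Theorem 3.1). At long horizons it is flat from $R\approx\sqrt T$ to $R\approx\sqrt{nT\log\log n}\,\log n$. Past that point, the product of the two regrets is of order $nT\log(R^2/(nT))$. For $T\ge n^2$, even external regret $c_0T$ forces Procrustean swap regret $\Omega(n\log T)$.

- The lower bound is a single inequality with a free parameter (Theorem 3.2). To prove it, we construct a random loss sequence together with a hidden strict contraction that nearly preserves the conditional mean of every loss.

- The matching algorithm forecasts the next loss and responds to the forecast while staying near a slowly moving anchor (Theorem 3.3).

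These results have three applications.

- They give the minimax linear swap regret on the Euclidean ball, for all dimensions and horizons. This rate is compatible with optimal $O(\sqrt T)$ external regret (Section 4.1).

- They extend to the loss set $[-1,1]^n$ used by Dann et al. (Section 4.2).

- They show that no choice of regularizer makes the bound from the OLO reduction tight for this problem (Section 4.3).

### 1.2 Related Work

Gordon et al. (2008) gave a general method for minimizing regret against a class of transformations. Daskalakis et al. (2025) minimized linear swap regret efficiently on general convex sets. Anagnostides et al. (2026) obtained $O(n\sqrt T)$ for every body, and proved a matching lower bound for a product of an $\ell_1$ ball and an $\ell_\infty$ ball when $T=\Omega(n^4)$. On the Euclidean ball, their method gives $O(\sqrt{nT})$, as do those of Dann et al. (2023) and Farina and Perdomo (2026). We know of no published improvement on this bound at long horizons, and of no published lower bound for the ball beyond $\Omega(\sqrt T)$.

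Non-symmetric maps are the source of the difficulty. Gradient descent has $O(\sqrt T)$ regret against symmetric affine maps (Cai et al., 2025), but can have linear regret against maps with a skew part (Soleymani et al., 2026). Trade-offs between regrets to fixed comparators were studied by Even-Dar et al. (2008) and Koolen (2013).

Averaging over many time scales underlies the swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). It also underlies recent work on high-dimensional calibration (Fishelson et al., 2025; Fishelson and Mohri, 2026; arXiv:2612.46695). The lower bounds in this line concern unrestricted swap functions or calibration error, and so do not imply lower bounds for linear maps on the ball. Our anchors are closest to the harmonic weights of Fishelson and Mohri, which give Euclidean calibration error $O(T/\log T)$.

We use several known ideas.

- The forecaster is an instance of defensive forecasting (Vovk et al., 2005), with the log-determinant potential of online regression (Vovk, 2001; Azoury and Warmuth, 2001). Responding to a distribution of forecasts is also the route of Farina and Perdomo (2026).
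- The multiplier $H/\overline H$ in Lemma 3.5 comes from the prediction theory of Helson and Szegő (1960).
- Placing noise orthogonally to a running estimate, as in Lemma 3.6, is inspired by Lattimore (2023).
- Section 4.2 uses the truncation argument of Lyubarskii and Vershynin (2010).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The unit ball of $\mathbb R^n$ is $\mathcal B$, and $\Pi$ is the projection onto it. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide universal constants. Logarithms are natural unless marked, and $n,T\ge4$.

### 2.1 Regret on the Euclidean ball

In round $t\in[T]$ the learner plays $p_t\in\mathcal B$ and then observes a loss $\ell_t$. Losses lie in $\mathcal B$, except in Section 4.2. We work with the rewards $g_t=-\ell_t$. The regret against a map $\phi\colon\mathcal B\to\mathcal B$ is

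$$\mathsf{Reg}_\phi=\sum_{t=1}^T\langle g_t,\phi(p_t)-p_t\rangle .$$

Maximizing over different classes of maps gives three quantities:

- $\mathsf{ExtReg}$, the external regret, for constant maps;
- $\mathsf{PReg}$, the Procrustean swap regret, for orthogonal maps;
- $\mathsf{LinReg}$, the linear swap regret, for all affine maps from $\mathcal B$ to $\mathcal B$.

The convex hull of the orthogonal group is $\{A:\|A\|\le1\}$. Hence $\mathsf{PReg}$ is also the maximum over all linear contractions, and it is nonnegative.

If $\phi(p)=Ap+a$ maps $\mathcal B$ to itself, then $\|A\|\le1$. For $F=I-A$, expanding $|w-Fw|^2\le|w|^2$ gives

$$\operatorname{Re}\langle w,Fw\rangle\ge\tfrac12|Fw|^2\qquad\text{for all }w\in\mathbb C^n. \tag{1}$$

Let $\mathsf{Opt}(n,T,R)$ be the infimum of the worst-case expected $\mathsf{PReg}$, over randomized learners whose expected $\mathsf{ExtReg}$ is at most $R$ on every loss sequence.

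### 2.2 The bound from pseudonorm approachability

With a quadratic regularizer, Dann et al. (2023) obtain regret $O(D_zD_pD_\ell\sqrt T)$. Here $D_p$ and $D_\ell$ are the diameters of the action and loss sets, and $D_z$ is the largest Euclidean norm of a benchmark's coefficient vector. For $\phi(p)=Ap+a$ this norm is $(\|I-A\|_F^2+|a|^2)^{1/2}$. It is always $O(\sqrt n)$, and equals $2\sqrt n$ for $\phi(p)=-p$. The framework therefore gives $O(\sqrt{nT})$ for all three regrets.

## 3 Main Results

**Theorem 3.1.** *There are universal constants $C_0,c_0>0$ such that, whenever $C_0\sqrt T\le R\le c_0T$,*

$$\mathsf{Opt}(n,T,R)\asymp\min\left\{\frac{T}{\log^2T},\ \frac{\sqrt{nT\log\log n}}{\log n},\ \frac{nT}{R}\log\Big(2+\frac{R^2}{nT}\Big)\right\}.$$

We derive this from the following two statements.

**Theorem 3.2.** *There are universal constants $\lambda_0\ge4$ and $c\in(0,1]$ with the following property. For every $\lambda\ge\max\{\lambda_0,\log\min(n,T)\}$, there is a distribution over loss sequences on which every learner has*

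$$\mathbb E\big[\lambda^2\,\mathsf{PReg}+\mathsf{ExtReg}\big]\ge c\min\big\{T,\ \lambda\sqrt{nT\log\lambda}\big\}.$$

**Theorem 3.3.** *Each guarantee below is achieved on every loss sequence by a deterministic learner that uses $\mathrm{poly}(n,T)$ arithmetic operations.*

*(a) For any given $R\ge C_0\sqrt T$: $\mathsf{ExtReg}\le R$ and $\mathsf{PReg}\lesssim\frac{nT}{R}\log\big(2+\frac{R^2}{nT}\big)$.*

*(b) $\mathsf{ExtReg}\le C_0\sqrt T$ and $\mathsf{LinReg}\lesssim\min\big\{T/\log^2T,\ \sqrt{nT\log\log n}/\log n\big\}$.*

*Proof of Theorem 3.1.* The upper bound is Theorem 3.3. For the lower bound, let $c_0=c/2$ and $\lambda_1=\max\{\lambda_0,\log\min(n,T)\}$. Take the least $\lambda\ge\lambda_1$ with $c\lambda\sqrt{nT\log\lambda}\ge2R$. Then $R$ is at most half the right side in Theorem 3.2, so

$$\mathsf{Opt}(n,T,R)\ge\frac c2\min\Big\{\frac T{\lambda^2},\ \frac{\sqrt{nT\log\lambda}}{\lambda}\Big\}. \tag{2}$$

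Suppose $\lambda=\lambda_1$. We have $\lambda_1\le\lambda_0\log T$ and $\lambda_1\le\lambda_0\log n$, and both terms in (2) decrease in $\lambda$. So the right side of (2) is at least a constant times the minimum of the first two terms of the theorem.

Otherwise $c\lambda\sqrt{nT\log\lambda}=2R\le cT$, and the right side of (2) equals $\frac{c^2}4\cdot\frac{nT}R\log\lambda$. Since $R^2/(nT)\le\lambda^3$, this is at least a constant times the third term. ∎

### 3.1 Lower bounds from hidden contractions

Suppose a strict contraction changes no reward in conditional expectation. Then its transpose can be applied to the learner's actions at no expected cost. This frees room in the ball for a translation toward the best fixed action.

**Lemma 3.4.** *Let $g_1,\dots,g_T$ be bounded random vectors, and let $(\mathcal F_t)$ be a filtration such that $g_1,\dots,g_{t-1}$ are $\mathcal F_t$-measurable. Let $A$ be a random matrix with $\|A\|\le1-\varepsilon$, where $0<\varepsilon<1$. Then every learner has*

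$$\mathbb E\big[\varepsilon^{-1}\mathsf{PReg}+\mathsf{ExtReg}\big]\ge\mathbb E\Big|\sum_tg_t\Big|-\varepsilon^{-1}\sum_t\mathbb E\,\Big|\mathbb E[(A-I)g_t\mid\mathcal F_t]\Big|.$$

*Proof.* Fix the learner's internal randomness, so that $p_t$ is $\mathcal F_t$-measurable. Let $a$ be a unit vector in the direction of $\sum_tg_t$, and set $\phi(p)=A^\top p+\varepsilon a$. This map is a convex combination of a linear contraction and a constant, with weights $1-\varepsilon$ and $\varepsilon$. Since $\mathsf{PReg}\ge0$,

$$\mathsf{PReg}+\varepsilon\,\mathsf{ExtReg}\ge\mathsf{Reg}_\phi=\varepsilon\Big|\sum_tg_t\Big|+\sum_t\langle(A-I)g_t,p_t\rangle .$$

Take expectations, condition the $t$-th summand on $\mathcal F_t$, and use $|p_t|\le1$. ∎

### 3.2 Constructing the adversary

The adversary plays in $K$ blocks of length $B$. One construction supplies the main direction of the rewards in each block. A second supplies the noise within a block.

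#### 3.2.1 Across blocks

The directions are moving averages with long memory, so any two of them are strongly aligned. The operator $D$ below turns an average over the past into an average over the future.

**Lemma 3.5.** *Let $K\ge1$, $\lambda\ge\max\{4,\log K\}$ and $\delta=2/\lambda$. There are a Euclidean space $\mathcal H=\mathcal H_0\oplus\mathbb R^K$ of dimension at most $2K$, vectors $q_1,\dots,q_K\in\mathcal H$, and linear maps $D\colon\mathcal H\to\mathcal H$ and $W\colon\mathcal H\to\mathbb R^K$ with the following properties. Here $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$, and $E_{>i}=\operatorname{span}(e_{i+1},\dots,e_K)$.*

1. *$q_i\in\mathcal H_0\oplus\operatorname{span}(e_1,\dots,e_i)$, and $\langle q_i,q_j\rangle\asymp\lambda$ for all $i,j$.*
2. *$\|I-\delta D\|\le1-\delta^2/2$, and $Dq_i\in e_i+E_{>i}$.*
3. *$\|W\|\le1$, $Wq_i=e_i/2$, and $W^\top e_i\in e_i/2+E_{>i}$.*

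*Proof.* Let $\alpha=\frac12-\frac1\lambda\in[\frac14,\frac12)$ and $H(z)=(1-z)^{-\alpha}=\sum_{k\ge0}h_kz^k$. Then $h_0=1$, and for $k\ge1$,

$$h_k=\prod_{r=1}^k\Big(1-\frac{1-\alpha}r\Big)\asymp k^{\alpha-1}.$$

So the coefficients are positive and decreasing, with $h_k^2\asymp k^{-1-2/\lambda}$.

In $\ell_2(\mathbb Z)$, set $q_i=\sum_{k\ge0}h_ke_{i-k}$. Let $\mathcal H_0$ be spanned by the restrictions of $q_1,\dots,q_K$ to the nonpositive indices. Property 1 follows from

$$\lambda\lesssim\lambda K^{-2/\lambda}\lesssim\sum_{k\ge K}h_k^2\le\langle q_i,q_j\rangle\le\sum_{k\ge0}h_k^2\lesssim\lambda .$$

Identify $e_i$ with $z^i$ in $L^2$ of the unit circle with normalized measure, so that $q_i=z^i\overline H$. Let $Q$ be multiplication by $H/\overline H$. It preserves real coefficient sequences, and $Qq_i=\sum_kh_ke_{i+k}$. Since $|\arg H|\le\pi\alpha/2$,

$$\operatorname{Re}(H/\overline H)\ge\cos(\pi\alpha)=\sin(\pi/\lambda)\ge\delta .$$

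Thus $|1-\delta H/\overline H|^2\le1-\delta^2$, and $\|I-\delta Q\|\le1-\delta^2/2$. Let $D$ be $Q$ followed by orthogonal projection onto $\mathcal H$. This gives property 2.

Let $X$ be the $K\times K$ matrix whose $i$-th column is the $\mathbb R^K$-component of $q_i$. It is upper triangular with unit diagonal. On the circle, $|H|\ge2^{-1/2}$ and $|\arg H|\le\pi/4$, so $\operatorname{Re}H\ge\frac12$. Hence, for real $x$,

$$x^\top Xx=\int\operatorname{Re}H(z)\,\Big|\sum_ix_iz^i\Big|^2\ge\tfrac12|x|^2,$$

which implies $\|X^{-1}\|\le2$. Let $W$ be zero on $\mathcal H_0$ and $\frac12X^{-1}$ on $\mathbb R^K$. Property 3 follows because $X^{-\top}$ is lower triangular with unit diagonal. ∎

#### 3.2.2 Within a block

We will attach a random sign to each $e_i$. During block $i$, vectors in $E_{>i}$ then have conditional mean zero, so only the term $e_i$ of $Dq_i$ survives. The next lemma lets us cancel this term throughout the block, using two extra dimensions. It constructs a contraction that *increases* one coordinate in conditional expectation. This is possible because the contraction is correlated with noise that has not yet been observed.

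**Lemma 3.6.** *Let $\rho>0$ be smaller than a universal constant, let $B\ge1$, and put $\tau=\max\{1,4B/\log(1/\rho)\}$. There are a filtration $(\mathcal G_s)_{s\le B}$, random vectors $(y_s,z_s)\in\mathbb R\times\mathbb R^2$, and a random linear map $\Gamma$ on $\mathbb R^3$ with $\|\Gamma\|\le1$, such that for every $s\in[B]$:*

1. *$z_s=\bar z_s+\xi_sd_s$, where $|d_s|\le1$ and $\xi_s$ is a uniform sign independent of $\mathcal G_s$. The quantities $y_s,\bar z_s,d_s$ and all earlier vectors are $\mathcal G_s$-measurable.*
2. *$0\le y_s\lesssim(\rho\tau)^{-1/2}$, $\ \mathbb Ey_s\gtrsim(\rho\tau)^{-1/2}$, and $|\bar z_s|\lesssim\rho^{-1/4}(\rho\tau)^{-1/2}$.*
3. *$\mathbb E[(\Gamma-I)(y_s,z_s)\mid\mathcal G_s]=(\rho y_s,0)$.*

The factor $\log(1/\rho)$ in $\tau$ produces both the $\log\log n$ and the last logarithm in Theorem 3.1.

*Proof.* Put $\kappa_s=e^{-s/\tau}\in[\rho^{1/4},1]$ and $\gamma_s=\kappa_s\sqrt{\rho/\tau}$. The inequality $1/(1-e^{-x})\le1+1/x$ gives

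$$\sum_{r=s}^B\gamma_r^2\le\frac{\rho\kappa_s^2}{\tau}\Big(1+\frac\tau2\Big)\le\tfrac32\rho\kappa_s^2. \tag{3}$$

*The construction.* Draw independently uniform signs $\xi_1,\dots,\xi_B$, a uniform bit $\chi$, and a uniform $U\in[0,1]$. Let $u_s\in\mathbb R^2$ be the unit vector at angle $\sum_{r<s}\gamma_r\xi_r$, and let $u_s^\perp$ be its rotation by $\pi/2$. With $u=u_{B+1}$ and $\omega=\sqrt{1-\rho^2\chi}$, define

$$\Gamma(y,z)=\Big(\omega y+\rho\chi\langle z,u\rangle,\ \ \big(\omega\langle z,u\rangle-\rho\chi y\big)u\Big).$$

This map projects $z$ onto $u$ and then rotates in a plane, so $\|\Gamma\|\le1$.

Call round $s$ *live* if $\chi=0$ or $U\le\kappa_s$. These events decrease with $s$, and each has probability at least $\frac12$. Let $\mathcal G_s$ be generated by $\xi_1,\dots,\xi_{s-1}$ and by which of the rounds $1,\dots,s$ are live. If round $s$ is not live, set $y_s,\bar z_s,d_s$ to zero. Otherwise set

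$$y_s=y,\qquad\bar z_s=xu_s,\qquad d_s=u_s^\perp,$$

where $x$ and $y$ are deterministic numbers, depending on $s$, that we choose next. Property 1 is immediate.

*The conditional mean.* Condition on $\mathcal G_s$ with round $s$ live, and write $\kappa=\kappa_s$. Then $\chi=1$ with probability $\kappa/(1+\kappa)$, independently of the remaining signs. So $S=\mathbb E[\rho\chi]$ and $\zeta=1-\mathbb E\omega$ satisfy

$$\rho\kappa/2\le S\le\rho\kappa,\qquad0\le\zeta\le\rho^2\kappa\le\rho\kappa^2 .$$

Let $\theta=\sum_{r\ge s}\gamma_r\xi_r$. Then $u=\cos\theta\,u_s+\sin\theta\,u_s^\perp$ and $\langle z_s,u\rangle=x\cos\theta+\xi_s\sin\theta$. Negating all remaining signs preserves $\langle z_s,u\rangle$ and negates $\sin\theta$. Therefore the $u_s^\perp$-component of $(\Gamma-I)(y_s,z_s)$ has mean zero.

For the other two components, define

$$c_1=\mathbb E\cos\theta,\qquad m_1=\mathbb E[\xi_s\sin\theta]=\sin\gamma_s\prod_{r>s}\cos\gamma_r,$$

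$$c_2=\mathbb E\cos^2\theta,\qquad m_2=\mathbb E[\xi_s\sin\theta\cos\theta]=\tfrac12\sin(2\gamma_s)\prod_{r>s}\cos(2\gamma_r).$$

Property 3 is equivalent to the two equations

$$(1-\zeta)y+S(c_1x+m_1)=(1+\rho)y,\qquad(1-\zeta)(c_2x+m_2)-Sc_1y=x .$$

With $\eta=1-(1-\zeta)c_2$ and $\Delta=(\rho+\zeta)\eta+S^2c_1^2$, they are solved by

$$y=\frac{Sm_1\eta+Sc_1(1-\zeta)m_2}{\Delta},\qquad x=\frac{(\rho+\zeta)(1-\zeta)m_2-S^2c_1m_1}{\Delta}.$$

*The size of the solution.* For small $\rho$, (3) gives $c_1\in[\frac12,1]$ and $m_1,m_2\in[\gamma_s/2,\gamma_s]$. It also gives $0\le\eta\le\zeta+\mathbb E\theta^2\le3\rho\kappa^2$. Hence $\Delta\asymp\rho^2\kappa^2$, and

$$y\asymp\frac{\gamma_s}{\rho\kappa}=(\rho\tau)^{-1/2},\qquad|x|\lesssim\frac{\gamma_s}{\rho\kappa^2}\le\rho^{-1/4}(\rho\tau)^{-1/2}.$$

Round $s$ is live with probability at least $\frac12$, so property 2 follows. ∎

#### 3.2.3 Combining the constructions

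*Proof of Theorem 3.2.* Set

$$K=\min\{T,\lfloor n/4\rfloor\},\quad B=\lfloor T/K\rfloor,\quad\delta=2/\lambda,\quad\rho=4\delta,\quad\varepsilon=\delta^2/4=\lambda^{-2}.$$

We use the first $KB\ge T/2$ rounds and give zero reward afterwards. Take the objects of Lemma 3.5, and take $K$ independent copies of the construction in Lemma 3.6, indexed by $i$. We work in $\mathcal H\oplus(\mathbb R^2)^K$, which has dimension at most $4K\le n$. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$. Let $\Sigma$ multiply each $e_i$ by $\sigma_i$ and fix the orthogonal complement of $\mathbb R^K$.

*The rewards.* If $t$ is round $s$ of block $i$, set

$$g_t=\Sigma g_t^0,\qquad g_t^0=\big(2y_{i,s}\,q_i,\ \ z_{i,s}\text{ in the }i\text{-th copy of }\mathbb R^2\big).$$

We rescale these vectors at the end. Let $\mathcal F_t$ be generated by $\sigma_1,\dots,\sigma_i$, the copies with index below $i$, and $\mathcal G_s$ of copy $i$. By property 1 of both lemmas, all earlier rewards are $\mathcal F_t$-measurable.

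*The contraction.* Define $\widetilde W(h,z^1,\dots,z^K)=\big((Wh)_i,z^i\big)_{i\le K}\in(\mathbb R^3)^K$, so that $\|\widetilde W\|\le1$. With $\Gamma=\bigoplus_i\Gamma_i$, let

$$A_0=(I-\delta D)\oplus(1-2\varepsilon)I,\qquad A_1=I+\widetilde W^\top(\Gamma-I)\widetilde W,\qquad A=\Sigma\,\frac{A_0+A_1}2\,\Sigma .$$

Lemma 3.5 gives $\|A_0\|\le1-2\varepsilon$. Also $A_1=V^\top(I\oplus\Gamma)V$ for the isometry $V=\big((I-\widetilde W^\top\widetilde W)^{1/2},\widetilde W\big)$, so $\|A_1\|\le1$. Hence $\|A\|\le1-\varepsilon$.

*The cancellation.* Since $Wq_i=e_i/2$, the vector $\widetilde Wg_t^0$ equals $(y_{i,s},z_{i,s})$ in the $i$-th copy of $\mathbb R^3$ and vanishes elsewhere. Property 3 of Lemma 3.6 then gives

$$\mathbb E\big[(A_0+A_1-2I)g_t^0\mid\mathcal F_t\big]=\Big(y_{i,s}\big(\rho W^\top e_i-2\delta Dq_i\big),\ -2\varepsilon\bar z_{i,s}\Big).$$

The coefficient of $e_i$ in $\rho W^\top e_i-2\delta Dq_i$ is $\rho/2-2\delta=0$, so this vector lies in $E_{>i}$. Given $\mathcal F_t$, the signs $\sigma_{i+1},\dots,\sigma_K$ are uniform and independent of copy $i$. Averaging over them removes the first component. Thus

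$$\big|\mathbb E[(A-I)g_t\mid\mathcal F_t]\big|=\varepsilon|\bar z_{i,s}|. \tag{4}$$

*The regret.* Let $\Lambda=\lambda/\sqrt\tau$, so that $(\rho\tau)^{-1/2}\asymp\Lambda/\sqrt\lambda$. All $y_{i,s}$ are nonnegative and $\langle q_i,q_j\rangle\asymp\lambda$. Therefore

$$\mathbb E\Big|\sum_tg_t\Big|\gtrsim\sqrt\lambda\sum_{i,s}\mathbb Ey_{i,s}\gtrsim T\Lambda,\qquad|\bar z_{i,s}|\lesssim\lambda^{-1/4}\Lambda,\qquad|g_t|\lesssim1+\Lambda. \tag{5}$$

If $\lambda_0$ is large enough, Lemma 3.4 with (4) and (5) gives $\mathbb E[\lambda^2\mathsf{PReg}+\mathsf{ExtReg}]\gtrsim T\Lambda$. Divide the rewards by a constant multiple of $1+\Lambda$ to put them in $\mathcal B$. The bound becomes $\Omega(T\min\{1,\Lambda\})$.

Finally, $\Lambda=\lambda\min\{1,\sqrt{\log(\lambda/8)/(4B)}\}$ and $B\le\max\{1,8T/n\}$. Hence $\min\{1,\Lambda\}\gtrsim\min\{1,\lambda\sqrt{n\log\lambda/T}\}$, as required. ∎

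### 3.3 A matching algorithm

#### 3.3.1 Responding to forecasts near an anchor

Suppose that $T=KB$, and split time into $K$ blocks of length $B$. Block $j$ has an *anchor* $x_j\in\mathcal B$, which may depend on earlier blocks. Fix $\beta>0$ and put $Z=n\log(2+4\beta^2T/n)$. For a round $t$ in block $j$ and a reward forecast $b\in\mathcal B$, define

$$\hat p_t(b)=\Pi(x_j+b/\beta),\qquad v_t(b)=\beta\big(\hat p_t(b)-x_j\big).$$

Then $|v_t(b)|\le\min\{1,2\beta\}$. Define also a linear map of norm at most $\sqrt3$ by

$$S_t(b)\,\xi=\big(\xi,\ \langle\xi,\hat p_t(b)\rangle,\ \xi\text{ in slot }j\big)\in\mathbb R^n\times\mathbb R\times(\mathbb R^n)^K .$$

> **Algorithm 1.** Start with $U_0=0$, $N_0=0$ and $M_0=I$. In each round $t$:
>
> 1. Let $m_t(b)=S_t(b)^\top U_{t-1}/T+N_{t-1}M_{t-1}^{-1}v_t(b)/Z$.
> 2. Find a finitely supported distribution of $b\in\mathcal B$, with expectation denoted $\mathsf E_t$, such that $\mathsf E_t\langle g-b,m_t(b)\rangle\le1/T$ for all $g\in\mathcal B$.
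> 3. Play $p_t=\mathsf E_t\hat p_t(b)$ and observe $g_t$.
> 4. Set $U_t=U_{t-1}+\mathsf E_t[S_t(b)(g_t-b)]$, $\ N_t=N_{t-1}+\mathsf E_t[(g_t-b)v_t(b)^\top]$ and $M_t=M_{t-1}+\mathsf E_t[v_t(b)v_t(b)^\top]$.

To implement step 2, run projected gradient ascent $b^{k+1}=\Pi(b^k+\eta\,m_t(b^k))$ for $L$ steps, and take the uniform distribution on the iterates. We have $|m_t|=O(T)$. With the usual step size, the regret bound of Zinkevich (2003) gives $\sum_k\langle g-b^k,m_t(b^k)\rangle=O(T\sqrt L)$ for all $g\in\mathcal B$. So $L=O(T^4)$ suffices, and the algorithm is deterministic and runs in polynomial time.

Let $y_j$ be the average of the actions played in block $j$. For an affine self-map $\phi(p)=Ap+a$ of $\mathcal B$, with $F=I-A$, define

$$\psi_j(p)=\langle p-x_j,\phi(p)-p\rangle+\tfrac18|F(p-x_j)|^2 .$$

This function is concave by (1).

**Lemma 3.7.** *For every affine self-map $\phi$ of $\mathcal B$, Algorithm 1 guarantees*

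$$\mathsf{ExtReg}\le O(\sqrt T)+\beta B\max_{a\in\mathcal B}\sum_j\langle y_j-x_j,a-y_j\rangle, \tag{6}$$

$$\mathsf{Reg}_\phi\le O\Big(\sqrt{T\textstyle\sum_j|\phi(x_j)-x_j|^2}+\frac{\min\{Z,T\}}\beta\Big)+\beta B\sum_j\psi_j(y_j). \tag{7}$$

*Proof.* We omit the argument $b$. Let $\Psi_t=|U_t|^2/T+\operatorname{tr}(N_tM_t^{-1}N_t^\top)/Z$. Use $M_t\succeq M_{t-1}$, expand the squares, and apply Jensen's inequality with $|g_t-b|\le2$. This gives

$$\Psi_t-\Psi_{t-1}\le2\,\mathsf E_t\langle g_t-b,m_t\rangle+\frac{12}T+\frac{4s_t}Z,\qquad s_t=\mathsf E_t\big[v_t^\top M_{t-1}^{-1}v_t\big]\le1 .$$

Since $\det M_t\ge(1+s_t)\det M_{t-1}$ and $\operatorname{tr}M_T\le n+4\beta^2T$, we have $\sum_ts_t\le2\log\det M_T\le2Z$. Thus $\Psi_T\le22$, and so

$$|U_T|^2\le22T,\qquad\operatorname{tr}(N_TM_T^{-1}N_T^\top)\le22Z .$$

Because $\phi(\hat p_t)\in\mathcal B$, optimality of the projection gives $\langle x_j+b/\beta-\hat p_t,\phi(\hat p_t)-\hat p_t\rangle\le0$. As $\phi$ is affine, it follows that

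$$\mathsf{Reg}_\phi\le\sum_t\mathsf E_t\langle g_t-b,\phi(\hat p_t)-\hat p_t\rangle+\beta\sum_t\mathsf E_t\langle\hat p_t-x_j,\phi(\hat p_t)-\hat p_t\rangle, \tag{8}$$

where $j$ denotes the block containing $t$.

For constant $\phi$, the first two components of $U_T$ bound the first sum in (8) by $2|U_T|$. The terms of the second sum are concave in $\hat p_t$. Jensen's inequality within each block gives (6).

For general $\phi$, write $\phi(\hat p_t)-\hat p_t=(\phi(x_j)-x_j)-Fv_t/\beta$. By the third component of $U_T$, the first sum in (8) is at most

$$|U_T|\Big(\sum_j|\phi(x_j)-x_j|^2\Big)^{1/2}-\frac{\langle F,N_T\rangle}\beta .$$

Trivially $-\langle F,N_T\rangle\le4T$. Young's inequality also gives

$$-\langle F,N_T\rangle\le\tfrac18\operatorname{tr}(FM_TF^\top)+2\operatorname{tr}(N_TM_T^{-1}N_T^\top)\le\frac n2+44Z+\frac{\beta^2}8\sum_t\mathsf E_t|F(\hat p_t-x_j)|^2 .$$

After division by $\beta$, the last term combines with the second sum in (8) to give $\beta\sum_t\mathsf E_t\psi_j(\hat p_t)$. Jensen's inequality within each block gives (7). ∎

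#### 3.3.2 Choosing the anchors

The anchors are mixtures of $J$ exponential moving averages:

$$x_j=\sum_{k=1}^J\mu_kx_j^{(k)},\qquad x_1^{(k)}=0,\qquad x_{j+1}^{(k)}=(1-2^{-k})x_j^{(k)}+2^{-k}y_j .$$

We use one of two probability vectors: the *linear weights* $\mu_k\propto J+1-k$, or the *damped weights* $\mu_k\propto(J+1-k)/k^3$.

**Lemma 3.8.** *Let $y_1,\dots,y_K\in\mathcal B$ be arbitrary. With either choice of weights, $\sum_j\langle y_j-x_j,a-y_j\rangle\le O(2^J)$ for every $a\in\mathcal B$. Moreover, for every affine self-map $\phi$ of $\mathcal B$,*

$$\sum_j\psi_j(y_j)\lesssim\begin{cases}2^J+K/J^2&\text{with linear weights,}\\[2pt]2^J+K/J^4+\sum_j|y_j-x_j|^2&\text{with damped weights.}\end{cases}$$

*Proof.* We have $x_j=\sum_{r=1}^{j-1}w_ry_{j-r}$, where $w_r=\sum_k\mu_k2^{-k}(1-2^{-k})^{r-1}$. The $w_r$ form a probability distribution on $r\ge1$ with mean at most $2^J$. Extend $y$ with period $K$, and put $\tilde x_j=\sum_{r\ge1}w_ry_{j-r}$. Then

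$$\sum_j|x_j-\tilde x_j|\le\sum_j\sum_{r\ge j}w_r\le2^J.$$

Every summand in the lemma is $O(1)$-Lipschitz in $x_j\in\mathcal B$. So we may replace $x$ by $\tilde x$ throughout, at a cost of $O(2^J)$.

*Reduction to one frequency.* For $z^K=1$, let $\hat y(z)=K^{-1/2}\sum_jy_jz^j$. The transform of $y-\tilde x$ is $f\hat y$, where

$$f(z)=1-\sum_rw_rz^r=\sum_k\mu_kf_k(z),\qquad f_k(z)=\frac{1-z}{1-(1-2^{-k})z}.$$

Since $|1-f|\le1$, we have $|f|^2\le2\operatorname{Re}f$. Since $f(1)=0$, the translation $a$ contributes nothing to either sum. By Parseval's identity, the first sum in the lemma equals $-\sum_z\operatorname{Re}f\,|\hat y|^2\le0$. For the second, (1) gives

$$\begin{aligned}\sum_j\psi_j(y_j)&=\sum_{z\ne1}\Big(-\operatorname{Re}\big(f\,\langle\hat y,F\hat y\rangle\big)+\tfrac18|f|^2|F\hat y|^2\Big)\\&\le\sum_{z\ne1}\Big(-\tfrac14\operatorname{Re}f\,|F\hat y|^2+|\operatorname{Im}f|\,|\hat y|\,|F\hat y|\Big)\le\sum_{z\ne1}\frac{(\operatorname{Im}f)^2}{\operatorname{Re}f}\,|\hat y|^2 .\end{aligned}$$

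We have $\sum_z|\hat y|^2\le K$ and $\sum_z|f\hat y|^2=\sum_j|y_j-\tilde x_j|^2$. It therefore suffices to bound $(\operatorname{Im}f)^2/\operatorname{Re}f$ by $O(J^{-2})$ for linear weights, and by $O(J^{-4}+|f|^2)$ for damped weights.

*Bounding the ratio.* With $s=|1-z|>0$ and $\theta=2^{-k}$, direct calculation gives

$$\operatorname{Re}f_k=\frac{(1-\theta/2)s^2}{\theta^2+(1-\theta)s^2}\ge\frac38\min\Big\{1,\frac{s^2}{\theta^2}\Big\},\qquad|\operatorname{Im}f_k|\le\frac{\theta s}{\theta^2+(1-\theta)s^2}\le2\min\Big\{\frac s\theta,\frac\theta s\Big\}.$$

Both weight vectors satisfy $\mu_k\le(1+|k-i|)^4\mu_i$. Hence $\sum_k\mu_k2^{-|k-i|}\lesssim\mu_i$ for every $i$. Write $\bar\mu_i=\sum_{k\ge i}\mu_k$.

- If $s\ge2^{-J}$, let $i\in[J]$ be the least index with $2^{-i}\le s$. Then $\operatorname{Re}f\gtrsim\bar\mu_i$ and $|\operatorname{Im}f|\lesssim\mu_i$.
- If $s<2^{-J}$, let $i=J$. Then $\operatorname{Re}f\gtrsim\mu_J(2^Js)^2$ and $|\operatorname{Im}f|\lesssim\mu_J2^Js$.

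In both cases the ratio is $O(\mu_i^2/\bar\mu_i)$. For linear weights, $\mu_i^2/\bar\mu_i\le4/J^2$.

For damped weights, $\mu_k\asymp(J+1-k)/(Jk^3)$. If $i>J/4$, then $\mu_k\asymp(J+1-k)/J^4$ for all $k\ge i$, so the ratio is $O(J^{-4})$. If $i\le J/4$, we are in the first case above, with $\mu_i\lesssim i^{-3}$ and $\bar\mu_i\ge\sum_{k=i}^{2i}\mu_k\gtrsim i^{-2}$. The ratio is then $\lesssim i^{-4}\lesssim\bar\mu_i^2\lesssim|f|^2$. ∎

#### 3.3.3 Setting the parameters

*Proof of Theorem 3.3.* (a) Use one block with anchor $0$, and let $\beta=R/T$. By (6), $\mathsf{ExtReg}\le O(\sqrt T)+R/4$, which is at most $R$ when $C_0$ is large. For linear $\phi$ we have $\phi(0)=0$, and $\psi_1\le0$ by (1). So (7) gives $\mathsf{PReg}\lesssim Z/\beta$, which is the claimed bound.

(b) For a parameter $4\le m\le T$, take

$$B=\lceil Tm^{-3/4}\rceil,\qquad K=\lceil T/B\rceil,\qquad J=\lceil\tfrac18\log_2m\rceil.$$

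Pad the sequence with zero rewards to length $KB\le2T$, which does not change any regret. Then $\sqrt{KT}\lesssim m^{3/8}\sqrt T$ and $\beta B2^J\lesssim\beta Tm^{-5/8}$. In both settings below, the latter quantity is $O(\sqrt T)$. So (6) and Lemma 3.8 give $\mathsf{ExtReg}=O(\sqrt T)$.

First take $m=T$, damped weights and $\beta=J^2$. Since $|y_j-x_j|\le1/\beta$, (7) and Lemma 3.8 give

$$\mathsf{LinReg}\lesssim T^{7/8}+\frac T\beta+\beta T\big(J^{-4}+\beta^{-2}\big)\lesssim\frac T{\log^2T}.$$

If $T\le n$, this is also $O(\sqrt{nT}/\log^2n)$, and we are done.

If $T>n$, we may instead take $m=n$, linear weights and $\beta=\log n\cdot\sqrt{(n\log\log n)/T}$. Then $Z\lesssim n\log\log n$, and

$$\mathsf{LinReg}\lesssim n^{3/8}\sqrt T+\frac{n\log\log n}\beta+\frac{\beta T}{\log^2n}\lesssim\frac{\sqrt{nT\log\log n}}{\log n}.$$

The learner uses whichever setting has the smaller bound. ∎

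## 4 Applications

### 4.1 Linear swap regret on the Euclidean ball

**Corollary 4.1.** *The minimax values of $\mathsf{LinReg}$ and of $\max\{\mathsf{PReg},\mathsf{ExtReg}\}$ are both*

$$\Theta\left(\min\left\{\frac T{\log^2T},\ \frac{\sqrt{nT\log\log n}}{\log n}\right\}\right).$$

*This rate is attained together with $O(\sqrt T)$ external regret.*

*Proof.* The upper bound is Theorem 3.3(b). For the lower bound,

$$\mathsf{LinReg}\ge\max\{\mathsf{PReg},\mathsf{ExtReg}\}\ge\frac{\lambda^2\mathsf{PReg}+\mathsf{ExtReg}}{\lambda^2+1}.$$

Apply Theorem 3.2 with $\lambda=\lambda_1$, as in the proof of Theorem 3.1. ∎

### 4.2 Losses in the cube

Dann et al. (2023) take the loss set to be $[-1,1]^n$. Let $\mathsf{Opt}_\square$ be the analogue of $\mathsf{Opt}$ for that set.

**Corollary 4.2.** *After adjusting $c_0$, we have $\mathsf{Opt}_\square(n,T,\sqrt nR)\asymp\sqrt n\,\mathsf{Opt}(n,T,R)$ for $C_0\sqrt T\le R\le c_0T$. The rates in Corollary 4.1 are likewise multiplied by $\sqrt n$.*

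The proof uses a form of Kashin's representation, proved in Appendix A.

**Lemma 4.3.** *For each $\eta\in(0,\frac12]$ there is $c_\eta>0$ such that, if $1\le k\le c_\eta n$, some $k$-dimensional subspace $\mathcal V\subseteq\mathbb R^n$ admits a map $r\colon\mathcal V\to\mathcal V^\perp$ with*

$$|r(v)|\le2\eta|v|,\qquad\|v+r(v)\|_\infty\le2|v|/\sqrt k .$$

*Proof of Corollary 4.2.* The upper bounds follow from $[-1,1]^n\subseteq\sqrt n\,\mathcal B$. For the lower bounds, it suffices to prove Theorem 3.2 for the cube with an extra factor $\sqrt n$.

Fix a small constant $\eta$ and let $k=\lfloor c_\eta n\rfloor$. If $k<4$, then $n=O(1)$, and the inclusion $\mathcal B\subseteq[-1,1]^n$ suffices. Otherwise, run the construction of Section 3.2.3 inside $\mathcal V$, with $k$ in place of $n$.

Before rescaling, its rewards have the form $g_t=b_t+\xi_td_t$. Here $b_t$ and $d_t$ are $\mathcal F_t$-measurable, $|b_t|\lesssim\Lambda$, $|d_t|\le1$, and $\xi_t$ is a fresh uniform sign. Replace them by

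$$g_t'=g_t+r(b_t)+\xi_t\,r(d_t),$$

and extend $A$ by $(1-\varepsilon)I$ on the orthogonal complement of its domain.

We have $|\sum_tg_t'|\ge|\sum_tg_t|$. The quantity in (4) grows by at most $\varepsilon|r(b_t)|\lesssim\varepsilon\eta\Lambda$. For small enough $\eta$, Lemma 3.4 still gives $\Omega(T\Lambda)$. Finally $\|g_t'\|_\infty\lesssim(1+\Lambda)/\sqrt n$, so rescaling into the cube gains the factor $\sqrt n$. ∎

Dann et al. state the bound $\mathsf{PReg}=O(\sqrt{nT})$ for the cube, using $D_z=O(1)$. By Section 2.2, $D_z=2\sqrt n$, so their general theorem gives $O(n\sqrt T)$ there. The smaller bound is attainable, for instance by playing the origin, but Corollary 4.2 shows what it costs. For large $n$ and $T\ge n^3$, every learner that attains it has worst-case external regret $\Omega(n^{3/2}\sqrt T\log n)$. The optimal external regret for these losses is $\Theta(\sqrt{nT})$.

### 4.3 Limits of the reduction to online linear optimization

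Pseudonorm approachability bounds the learner's regret by the worst-case regret of an OLO algorithm. For losses in $\mathcal B$, that algorithm's decision set contains $I-Q$ for every diagonal sign matrix $Q$, and its loss set contains every $\pm e_ie_i^\top$.

Let $T\ge n$, and cycle through $i\in[n]$ with independent uniform signs. Every OLO algorithm has expected loss zero. By Khintchine's inequality, the best $I-Q$ has expected loss $-\Omega(n\sqrt{T/n})$. So the bound supplied by the reduction is $\Omega(\sqrt{nT})$, whatever the regularizer.

By Corollary 4.1, this exceeds the minimax linear swap regret by a factor $\Omega(\log n/\sqrt{\log\log n})$. Dann et al. (2024) showed by example that such reductions need not preserve rates. Here an unbounded loss occurs for linear swap regret on the Euclidean ball itself.

## 5 Conclusion

Procrustean swap regret becomes nontrivial once external regret is constrained, and Theorem 3.1 gives the resulting trade-off up to universal constants. At long horizons, the $O(\sqrt{nT})$ guarantee of pseudonorm approachability can be improved by a factor of order $\log n/\sqrt{\log\log n}$ while keeping optimal external regret. Improving it by a larger order requires external regret above $\sqrt{nT}$.

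Our learner uses $\mathrm{poly}(n,T)$ operations per round, and we have not optimized this cost. We also leave open the leading constants and the shape of the trade-off for $R<C_0\sqrt T$ and $R>c_0T$.

## A Omitted proofs

### A.1 Proof of Lemma 4.3

We use the following bounds of Davidson and Szarek (2001). For an $m\times k$ standard Gaussian matrix with $m\ge k$, each of the events $s_{\max}>\sqrt m+\sqrt k+t$ and $s_{\min}<\sqrt m-\sqrt k-t$ has probability at most $e^{-t^2/2}$.

Take an $n\times k$ Gaussian matrix and $t=2\sqrt{k\log(en/k)}$. Apply the second bound to the whole matrix, and the first to each of its $\binom nk\le(en/k)^k$ submatrices with $k$ rows. The failure probabilities sum to less than one. So there is a matrix whose range $\mathcal V$ has the following property: for every $v\in\mathcal V$, any $k$ coordinates of $v$ have Euclidean norm at most

$$\frac{2\sqrt k+t}{\sqrt n-\sqrt k-t}\,|v|\le\eta|v|,$$

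provided $k/n$ is small enough.

Let $e(v)$ be the difference between $v$ and its coordinatewise truncation at $\pm|v|/\sqrt k$. At most $k$ coordinates are truncated, so $|e(v)|\le\eta|v|$ for $v\in\mathcal V$.

Let $P$ be the orthogonal projection onto $\mathcal V$. Set $v_0=v$ and $v_{j+1}=Pe(v_j)$, so that $|v_j|\le\eta^j|v|$. Define

$$r(v)=-\sum_{j\ge0}(I-P)e(v_j).$$

Then $r(v)\in\mathcal V^\perp$ and $|r(v)|\le2\eta|v|$. Telescoping gives $v+r(v)=\sum_j\big(v_j-e(v_j)\big)$. Its $\ell_\infty$ norm is at most $\sum_j|v_j|/\sqrt k\le2|v|/\sqrt k$. ∎
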